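# Fair Inputs for Fair Outputs: One Form Can Replace Every Interview

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision system can collect less data, and can even out its errors, by choosing different questions for different people. Fair privacy forbids this: everyone must be asked for the same information. We determine what this requirement costs. Suppose that the features are independent given one of $m$ latent types. We construct a single set of features, of privacy cost $O\big((mB/\varepsilon)\log^2(m/\varepsilon)\big)$, from which *every* adaptive procedure of expected cost $B$ can be reproduced to within $\varepsilon$ in total variation for *every* type. Whatever accuracy and error parity personalized questioning attains can therefore be attained, up to $O(\varepsilon)$, with identical inputs for all. The bound does not depend on the number of features, their domains, or their noise. We show that the factor $m/\varepsilon$ is necessary up to logarithms, even to match the average accuracy of one two-question procedure. Finally, we identify a quantity that determines the price of fair privacy on any given population, up to a factor logarithmic in $m$ for fixed $\varepsilon$.

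## 1 Introduction

Automated decision systems are judged both by the decisions they make and by the data they demand. Rastegarpanah, Crovella and Gummadi [22] formalized two requirements on the data. *Fair privacy* asks that all individuals reveal the same information, and *need-to-know* asks that they reveal no more than the task requires. They showed that an optimal classifier cannot in general combine these with equal accuracy for all individuals, and they asked how large a compromise is unavoidable.

Consider a lender who can assess applicants in two ways. In an *interview*, each question is chosen in light of the earlier answers, and the questioning stops once enough is known. On a *form*, the questions are fixed in advance. The interview can skip what is irrelevant to an applicant and spend more effort on those who are hard to assess. It therefore serves both data minimization and fair outputs [21, 23]. Only the form, however, treats everyone's inputs alike. A form that asks for everything loses no accuracy, but it abandons data minimization. This leads to the question we study:

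*"How much more must a common form ask in order to do, for every kind of applicant, what a personalized interview does?"*

We answer it for populations made of $m$ latent types, within each of which the features are independent. Naive Bayes is the case where the type is the label. Every finite population has such a description for some $m$.

**One form suffices.** Our main result (Theorem 1) constructs a form of cost $\tilde O(mB/\varepsilon)$ that reproduces all interviews of expected cost $B$ to within $\varepsilon$. Here $\tilde O$ hides logarithms of $m/\varepsilon$. The form is chosen without knowing the interview, the labels, the proportions of the types, or the fairness criterion. The guarantee holds separately for each type, so it covers groups of any size.

**The trade-off.** Equivalently, a form that costs $t$ times as much as an interview gives up at most $\tilde O(m/t)$ in accuracy for any type. Theorem 2 shows that this rate is optimal up to logarithms, even if the form is drawn by lottery and only average accuracy matters.

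**When fair privacy is cheap.** The factor $m$ is needed only when different types tend to receive different questions. If each question is put to every type with the same probability, the overhead is logarithmic in $m$, however adaptive the interview is (Theorem 3).

## 2 Related Work

**Fair inputs and data minimization.** Ekstrand et al. [10] asked when privacy and fairness can be achieved together. Cummings et al. [7] study this question for differential privacy. We follow [22], where the decision system is the privacy adversary and each feature has a privacy cost. Operational versions of data minimization appear in [4, 23]. Noriega-Campero et al. [21] show empirically that adaptive feature acquisition can equalize error rates. Our theorem converts any such procedure into one with identical inputs.

**Adaptive and fixed designs.** Our model is the standard one for Bayesian active learning with persistent noise [5]. The value of adaptivity in hypothesis testing has been studied since Chernoff [6], mostly through error exponents for experiments that can be repeated indefinitely [13, 20]. Bergh et al. [3] give a finite-sample conversion of adaptive into parallel strategies for two hypotheses. Adaptivity gaps are also known for stochastic covering [1] and Boolean function evaluation [14]. Each of these results compares optimal values for one task. We reproduce the whole transcript of all adaptive procedures with one design, and each feature can be observed only once. We know of no earlier tight bound for this problem.

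**Comparison of experiments.** Our notion of reproduction is Le Cam's deficiency. The closest technical precedent concerns i.i.d. samples. Under dimensionality conditions, Le Cam [18] showed that $n$ observations reproduce $n+r$ observations with error $O(\sqrt{r/n})$, and Mammen [19] improved this to $O(r/n)$; see also [2]. Theorem 1 obtains the linear rate when the missing observations are chosen adaptively and need not resemble any of those collected.

**Techniques.** Our choice of features descends from $D$-optimal design [17], Forster's transform [11], and multiscale weights for sparsification [15]. The descent in Lemma 4 is a standard minimax method [9]. Lemma 3(c) is a known consequence of Hellinger subadditivity [12, 16].

## 3 Formulation and Setting

Let $F=\{1,\dots,d\}$ be a set of features with finite domains. Feature $j$ has a privacy cost $c_j>0$, and $c(S)=\sum_{j\in S}c_j$.

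Each individual has an unobserved *type* $z\in[m]$, where $m\ge2$. Given $z$, the feature values $X_1,\dots,X_d$ are independent, and $X_j$ has a known law $P_{j,z}$. We call this a *population with $m$ types*. The label and the protected group are functions of the type. A finite dataset as in [22] is such a population, with one type per record.

### 3.1 Interviews and Forms

An *interview* $\pi$ repeatedly either asks for a feature it has not yet seen, or stops with a decision. Each choice may be random and may depend on the earlier questions and answers. Its *transcript* lists the questions, the answers and the decision.

We write $\mathrm{cost}_z(\pi)$ for the expected cost of the features asked of type $z$. The interview has *budget* $B$ if $\mathrm{cost}_z(\pi)\le B$ for every $z$.

A *form* is a set $S\subseteq F$. A classifier on $S$ is a possibly randomized function of $X_S=(X_j)_{j\in S}$.

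### 3.2 Reproducing an Interview

A form $S$ *$\varepsilon$-reproduces* $\pi$ if there is a randomized map from $X_S$ to transcripts whose output, for every type $z$, is within total variation distance $\varepsilon$ of the transcript of $\pi$. The map is not told $z$.

## 4 Desired Properties

### 4.1 Output Property: Fair Prediction Accuracy

A procedure has *fair accuracy at level $\gamma$ up to $\varepsilon$* if, for every type, it is correct with probability in $[\gamma-\varepsilon,\gamma+\varepsilon]$. More generally, a *specification* is any condition on the probabilities with which each type receives each decision. Examples include a lower bound on accuracy and parity of false positive and false negative rates.

### 4.2 Input Property: Need to Know

A form is *need-to-know* for a specification if some classifier on it meets the specification and no classifier on a proper subset does. Unlike the definition in [22], this does not require each feature to help each individual. Minimality alone says nothing about how much is revealed, so our results bound the cost as well.

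### 4.3 Input Property: Fair Privacy

We use the strongest version in [22], called Feature Match: all individuals reveal the same set of features. Every form satisfies it exactly.

## 5 The Trade-off

### 5.1 Presenting the Trade-off

A version of the familiar address function shows that the price of fair privacy grows with the number of types.

**Proposition 1.** *For every even $m$ there is a dataset with $m$ records and unit costs on which a two-question interview is always correct, while any classifier on a form $S$ has average accuracy at most $1/2+|S|/m$.*

**Proof.** The records are the pairs $(g,y)$ with $g\in[m/2]$ and label $y=\pm1$. Feature $0$ equals $g$. For $j\in[m/2]$, feature $j$ equals $y$ if $j=g$ and is blank otherwise. The interview asks for feature $0$ and then feature $g$. A form that omits feature $g$ cannot tell $(g,+1)$ from $(g,-1)$. $\square$

### 5.2 Formal Specification

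Our main theorem shows that, for constant error, no population is worse than this example by more than logarithmic factors.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every population with $m$ types, all costs, every $B>0$ and every $\varepsilon\in(0,1/2]$, there is a form $S$ with*
$$c(S)\le C\,\frac{mB}{\varepsilon}\,\ln^2\frac m\varepsilon$$
*that $\varepsilon$-reproduces every interview with budget $B$. More generally, $S$ reproduces any interview $\pi$ with error at most $\varepsilon\max\{1,\mathrm{cost}_z(\pi)/B\}$ for type $z$.*

The proof is in Appendices A.1–A.3. The last sentence covers interviews whose cost is $B$ only on average over the population, as in [21]. For these the average error is at most $2\varepsilon$.

**Corollary 1.** *Let $\pi$ have budget $B$. Consider the specification that each type's decision has a law within $\varepsilon$ of its law under $\pi$. Some subset of the form in Theorem 1 is need-to-know for this specification. The resulting classifier satisfies fair privacy, and:*

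1. *its accuracy is at least that of $\pi$ minus $\varepsilon$, for every type;*
2. *if $\pi$ has accuracy $\gamma$ for every type, it has fair accuracy at level $\gamma$ up to $\varepsilon$;*
3. *if $\pi$ equalizes false positive or false negative rates across groups, it equalizes them to within $2\varepsilon$.*

**Proof.** The form meets the specification by returning the decision in the reproduced transcript. Take a minimal subset that still meets it. Each rate listed is an average of per-type probabilities, so it moves by at most $\varepsilon$. $\square$

In particular, $\pi$ may be the most accurate interview with budget $B$ and fair outputs. The next theorem shows that the dependence on $m$ and $\varepsilon$ cannot be improved beyond logarithms.

**Theorem 2.** *There are absolute constants $C,c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $m\ge C\ln^3(1/\varepsilon)$, some population with at most $m$ equally likely types, binary labels and unit costs has both of the following properties.*

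1. *An interview that asks everyone exactly two questions has the same accuracy $\gamma$ for every type.*
2. *Every form that supports average accuracy at least $\gamma-\varepsilon$ has size at least*
$$\frac{c\,m}{\varepsilon\ln^3(1/\varepsilon)}.$$
*The same bound holds for the expected size of a form drawn at random, independently of the individual.*

The proof is in Appendix A.4.

Theorems 1 and 2 describe the worst case. To treat a particular population, define the *exposure* of an interview as
$$\mathrm{ex}(\pi)=\sum_j c_j\max_z\Pr\nolimits_z[\pi\text{ asks for }j].$$

**Theorem 3.** *For $\varepsilon\in(0,1/2]$, every interview $\pi$ is $\varepsilon$-reproduced by a form of cost $O\big(\mathrm{ex}(\pi)\,\varepsilon^{-2}\ln(m/\varepsilon)\big)$.*

The proof is in Appendix A.5. A form is itself an interview whose exposure equals its cost. So for any specification, the least exposure of an interview that meets it is a lower bound on the cost of a form that meets it. By Theorem 3, this bound is attained up to error $\varepsilon$ and a factor $O(\varepsilon^{-2}\ln(m/\varepsilon))$. Since $m$ enters only through its logarithm, the statement is useful even with one type per record.

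## 6 Constructing and Using the Form

A natural way to reproduce an interview is to estimate the type from the form and impute the missing answers from that estimate. This is how Theorem 3 is proved. Its error bound decays only with the square root of the form's cost. To obtain Theorem 1, we run the imputed interview *twice*. We then choose between the two transcripts using answers on the form that neither run consulted. This choice cancels the first-order error of imputation.

### 6.1 A Construction Algorithm

Let $L=\ln(m/\varepsilon)$. Let $\Lambda=\{1,2,4,\dots,\lambda_{\max}\}$, where $\lambda_{\max}$ is the least power of two that is at least $L/\varepsilon$. Then $|\Lambda|=O(L)$. For a small absolute constant $\kappa$, put
$$\delta=1/\lambda_{\max},\qquad b_j=\frac{\kappa\varepsilon c_j}{LB}.$$
Discard all features with $c_j>B/\varepsilon$, so that $b_j\le\kappa/L$.

Let $\varphi(p,r)=(p-r)/\max(p,r)$, with $0/0=0$. For a feature $j$, a reference type $a$ and an answer $x$, define
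$$\xi_{j,a}(x)=\big(\varphi(P_{j,z}(x),P_{j,a}(x))\big)_{z\in[m]}\in[-1,1]^m.$$
This vector records the evidence that the answer gives for each type against $a$. Its $a$-th coordinate is zero.

We measure evidence with one norm per scale. Given positive definite $m\times m$ matrices $A=(A_\lambda)_{\lambda\in\Lambda}$, write $|v|_\lambda^2=\lambda\,v^\top A_\lambda v$. Let $\rho(u)=2(\sqrt{1+u}-1)$. With $\xi=\xi_{j,a}(x)$ and $x\sim P_{j,a}$, define
$$h_{j,a}=\sum_{\lambda\in\Lambda}\frac1\lambda\,\mathbb E\,\rho(|\xi|_\lambda^2),\qquad 
W_{j,a,\lambda}=\frac{b_j}{h_{j,a}}\;\mathbb E\,\frac{\xi\xi^\top}{\sqrt{1+|\xi|_\lambda^2}}.$$
The matrix $W_{j,a,\lambda}$ is used only when $h_{j,a}>0$.

Weights $\sigma_{j,a}\ge0$ with $\sum_a\sigma_{j,a}\le1$ are *admissible* for $A$ if

- $\sigma_{j,a}=0$ whenever $h_{j,a}<b_j/2$, and
- $\sum_a\sigma_{j,a}=1$ whenever $\max_a h_{j,a}>2b_j$.

Finally, let
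$$\Gamma_\lambda(\sigma)=A_\lambda^{1/2}\Big(\delta I+\sum_{j,a}\sigma_{j,a}W_{j,a,\lambda}\Big)A_\lambda^{1/2}-I,$$
and let $\|\Gamma\|$ be the Frobenius norm of the tuple $(\Gamma_\lambda)_\lambda$.

**Algorithm 1: Construct the form.**

1. Set $A_\lambda=I$ for all $\lambda$. Let $t$ be a small constant times $1/(d+1)$.
2. Find the admissible $\sigma$ that minimizes $\|\Gamma(\sigma)\|$. If $\|\Gamma\|>1/2$, replace each $A_\lambda$ by $A_\lambda^{1/2}(I-t\Gamma_\lambda/\|\Gamma\|)A_\lambda^{1/2}$ and repeat this step.
3. Independently for each $j$, assign the mark $a_j=a$ with probability $\sigma_{j,a}$, and no mark otherwise. Let $S$ be the set of marked features.
4. Split $S$ into $S_1$ and $S_2$ by independent fair coins.

Step 2 solves a number of convex quadratic programs that is polynomial in $d$, $m$ and $L$. For $j\in S$ we abbreviate $\xi_j=\xi_{j,a_j}$, $W_{j,\lambda}=W_{j,a_j,\lambda}$ and $\omega_j=b_j/h_{j,a_j}$.

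### 6.2 Reproducing an Interview

**Algorithm 2: Produce a transcript of $\pi$ from $X_S$.**

1. Modify $\pi$ so that it stops whenever its next question would bring the total cost above $B/\varepsilon$.
2. Let $\hat z$ be a maximum likelihood estimate of the type from $X_{S_1}$.
3. Run $\pi$ twice, obtaining $\tau$ and $\tau'$. In both runs, answer $j\in S$ with $X_j$, and answer $j\notin S$ with a fresh draw from $P_{j,\hat z}$.
4. Let $v=\Xi(\tau)-\Xi(\tau')$, where
$$\Xi(\tau)=\sum_{(j,x)\in\tau,\ j\notin S}\big(\xi_{j,\hat z}(x)-\mathbb E_{P_{j,\hat z}}\xi_{j,\hat z}\big).$$
Let $\lambda$ be the largest scale with $|v|_\lambda\le1$. If there is none, set $\lambda=1/2$ and $T=0$, and go to step 6.
5. Let $U$ be the set of features in $S_2$ that neither run asked for. Put $M=\delta I+\sum_{j\in U}W_{j,\lambda}$ and $\beta=M^{-1}v$. For $j\in U$, let
$$\gamma_j(x)=\frac{\omega_j\langle\xi_j(x),\beta\rangle}{\sqrt{1+|\xi_j(x)|_\lambda^2}},\qquad g_j(x)=\gamma_j(x)\min\Big\{1,\frac{P_{j,a_j}(x)^2}{P_{j,\hat z}(x)^2}\Big\},$$
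with $g_j(x)=0$ if $P_{j,a_j}(x)=0$. Set $T=\sum_{j\in U}\big(g_j(X_j)-\mathbb E_{P_{j,\hat z}}g_j\big)$.
6. Clip $T$ to $[-1,1]$, obtaining $\bar T$. Return $\tau$ with probability $(1+\bar T)/2$, and $\tau'$ otherwise.

If the true type is $z$, the ideal bias in step 6 is the coordinate $v_z$. Algorithm 1 ensures that $T$ estimates this coordinate with small bias and variance, although $z$ is unknown.

## 7 Discussion and Concluding Remarks

We have shown that, in the worst case, fair privacy multiplies the privacy cost by $m/\varepsilon$ up to logarithms, for $m$ at least polylogarithmic in $1/\varepsilon$. At this price one form preserves the accuracy and the error parity of all personalized procedures at once.

This is consistent with the incompatibility in [22]. That result concerns exact properties required at every data point. Our output guarantees hold per type and up to $\varepsilon$, and our need-to-know property is relative to a specification.

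Several questions remain. First, our upper and lower bounds differ by logarithmic factors, and we do not determine the dependence on $\varepsilon$ when $m$ is fixed. Second, we assume that the laws $P_{j,z}$ are known, whereas learning them has its own privacy cost. Finally, Theorem 1 is informative only when its bound is below the cost of all the features. For populations with very many types, it would be useful to know which structural assumptions keep the exposure small.

## A Proofs

We write $\lesssim$ for an inequality up to an absolute constant that does not depend on $\kappa$. Note that $L>1$. Besides the inequalities of Doob and Hoeffding, we use two published results.

- **Matrix Chernoff bound [24].** Let $Y_i$ be independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\mu$ be the least eigenvalue of $\sum\mathbb EY_i$. The least eigenvalue of $\sum Y_i$ is at most $\mu/2$ with probability at most $ne^{-\mu/(8R)}$. We also use the scalar case $n=1$.
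- **Davis's inequality [8].** A real martingale with $M_0=0$ satisfies $\mathbb E|M_n|\lesssim\mathbb E\big(\sum_t(M_t-M_{t-1})^2\big)^{1/2}$.

### A.1 Three Lemmas

For $p,q\ge0$, let $\Delta(p,q)=(p-q)^2/\max(p,q)$. For distributions, let $\Delta(P,Q)=\sum_x\Delta(P(x),Q(x))$, which is at most $2$. Put
$$\Delta_j(z,a)=\Delta(P_{j,z},P_{j,a}),\qquad D_S(z,a)=\sum_{j\in S}\Delta_j(z,a).$$
For $r>0$, let $\psi_r(p)=r\varphi(p,r)$. This function is continuously differentiable, with $\psi_r'(p)=\min\{1,r^2/p^2\}$.

**Lemma 1.** *For $p,q\ge0$ and $r>0$:*

(a) $(\sqrt p-\sqrt q)^2\le\Delta(p,q)\le4(\sqrt p-\sqrt q)^2$ *and* $p\le2q+4\Delta(p,q)$;

(b) $q\,\psi_r'(q)^2\le r$ *and* $(\psi_r(p)-\psi_r(q))^2\le4r\Delta(p,q)$;

(c) $|\psi_r(p)-\psi_r(q)-\psi_r'(q)(p-q)|\le2\Delta(p,q)$.

**Proof.** (a) The quantity $(\sqrt p+\sqrt q)^2$ lies between $\max(p,q)$ and $4\max(p,q)$. If $p>2q$, then $\Delta(p,q)\ge p/4$.

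(b) We have $\psi_r'(u)\le\sqrt{r/u}$. Integrate this from $q$ to $p$ and use (a).

(c) For $u<w$ we have $1\ge\psi_r'(u)\ge\psi_r'(w)\ge(u/w)^2\psi_r'(u)$. Hence $\psi_r'$ varies by at most $2|p-q|/\max(p,q)$ between $p$ and $q$. $\square$

**Lemma 2.** *If $\hat z$ maximizes the likelihood of $X_{S_1}$, then $\Pr_z[D_{S_1}(z,\hat z)>8L]\le\varepsilon$ for every $z$.*

**Proof.** Markov's inequality for the square root of the likelihood ratio, followed by Lemma 1(a), gives
$$\Pr\nolimits_z[\hat z=a]\le\prod_{j\in S_1}\sum_x\sqrt{P_{j,z}(x)P_{j,a}(x)}\le e^{-D_{S_1}(z,a)/8}.$$
Sum over the types $a$ with $D_{S_1}(z,a)>8L$. $\square$

The next lemma says that a transcript's law is linear in the laws of the features, up to a second-order error.

**Lemma 3.** *Let $P=\prod P_j$ and $Q=\prod Q_j$ be laws of $X$, and let $u_j\ge\Delta(P_j,Q_j)$. Let $\zeta_j(x)$ be $\varphi(P_j(x),Q_j(x))$ minus its mean under $Q_j$. For a transcript $\tau$ of a given interview, put*
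$$\ell(\tau)=\sum_{(j,x)\in\tau}\zeta_j(x),\qquad V(\tau)=\sum_{(j,x)\in\tau}u_j.$$
*If $V\le1/16$ for every transcript, then:*

(a) $\mathbb E_Q\ell^2\le\mathbb E_QV\le3\,\mathbb E_PV$;

(b) $\big|\mathbb E_Pf-\mathbb E_Q[(1+\ell)f]\big|\lesssim\mathbb E_PV$ *for every function $f$ from transcripts to $[0,1]$.*

*Without any bound on $V$:*

(c) *the laws of the transcript under $P$ and $Q$ are at total variation distance $\lesssim\sqrt{\mathbb E_PV}$.*

**Proof.** Under $Q$, the sum $\ell$ is a martingale, and $\mathbb E_{Q_j}\zeta_j^2\le\Delta(P_j,Q_j)\le u_j$. This gives the first inequality in (a).

Pointwise,
$$Q_j\,(1+\varphi(P_j,Q_j))=P_j-(P_j-Q_j)_+^2/P_j.$$
This is a nonnegative measure of mass $1-e_j$, with $0\le e_j\le u_j$. Adding $e_jQ_j$ to it gives the probability distribution $P_j'=Q_j(1+\zeta_j)$. Both $P_j$ and $P'_j$ dominate that measure, so they are within $u_j$ in total variation. Couple the answers one at a time until they first differ. This shows that the transcripts under $P$ and $P'=\prod P'_j$ are within $\mathbb E_PV$ in total variation.

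Write $\zeta_{(t)}$ and $u_{(t)}$ for the terms belonging to the $t$-th question, and set them to zero after the interview stops. Let $N_t=\prod_{s\le t}(1+\zeta_{(s)})$. This is a $Q$-martingale. Its final value $N$ is the density of the $P'$-transcript with respect to the $Q$-transcript.

Put $s^2=\mathbb E_Q(N-1)^2$ and $N_*=\max_t|N_t-1|$. Doob's inequality gives $\mathbb E_QN_*^2\le4s^2$. Therefore
$$s^2\le\mathbb E_Q\sum_tN_{t-1}^2u_{(t)}\le2\,\mathbb E_QV+2\,\mathbb E_Q[N_*^2V]\le2\,\mathbb E_QV+s^2/2,$$
so $s^2\le4\,\mathbb E_QV$. By Cauchy–Schwarz,
$$\mathbb E_QV-\mathbb E_{P'}V=\mathbb E_Q[(1-N)V]\le s\sqrt{\mathbb E_QV/16}\le\tfrac12\mathbb E_QV.$$
Thus $\mathbb E_QV\le2\,\mathbb E_{P'}V\le2(1+\frac1{16})\mathbb E_PV$, which proves (a).

For (b), apply Davis's inequality to the martingale $N-1-\ell=\sum_t(N_{t-1}-1)\zeta_{(t)}$:
$$\mathbb E_Q|N-1-\ell|\lesssim\mathbb E_Q\Big[N_*\Big(\sum_t\zeta_{(t)}^2\Big)^{1/2}\Big]\le2s\sqrt{\mathbb E_QV}\lesssim\mathbb E_PV.$$
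Combine this with $|\mathbb E_Pf-\mathbb E_Q[Nf]|\le\mathbb E_PV$.

For (c), abort the interview just before $V$ would exceed $1/16$. By (a) and (b), the two laws of the modified transcript are at distance $\lesssim\sqrt{\mathbb E_PV}+\mathbb E_PV$. The probability of aborting is at most $16\,\mathbb E_PV$ under $P$. Under $Q$ it is larger by at most that distance. The same bound therefore holds for the original transcripts, and (c) follows because total variation is at most $1$. $\square$

### A.2 Theorem 1: The Form

We have $\rho'(u)=(1+u)^{-1/2}$ and $\rho(u)=2u/(1+\sqrt{1+u})$. Hence
$$u\rho'(u)\le\rho(u)\le2u\rho'(u),\qquad\tfrac12\min(u,\sqrt u)\le\rho(u)\le u.\tag{1}$$
The matrix $W_{j,a,\lambda}$ is the gradient of $b_j\ln h_{j,a}$ with respect to $A_\lambda$. By (1),
$$b_j/2\le\sum_\lambda\operatorname{tr}(A_\lambda W_{j,a,\lambda})\le b_j,\qquad\text{and so}\quad W_{j,a,\lambda}\preceq b_jA_\lambda^{-1}.\tag{2}$$

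**Lemma 4.** *Step 2 of Algorithm 1 ends after polynomially many repetitions.*

**Proof.** Consider the potential
$$G(A)=\sum_jb_j\ln\max\Big\{1,\max_a\frac{h_{j,a}}{b_j}\Big\}+\sum_\lambda\big(\delta\operatorname{tr}A_\lambda-\ln\det A_\lambda\big).$$
Initially $h_{j,a}\le m|\Lambda|$, so $G\le(d+1)m|\Lambda|$. At all times $G\ge-m|\Lambda|\ln\lambda_{\max}$. It suffices to show that each update lowers $G$ by $t/4$.

The admissible weights form a nonempty polytope, on which $\Gamma$ is affine. Let $\Gamma^*$ be its value of least norm, suppose $\|\Gamma^*\|>1/2$, and put $H=-\Gamma^*/\|\Gamma^*\|$. By convexity, $\langle\Gamma(\sigma),H\rangle\le-1/2$ for every admissible $\sigma$.

Let $A_\lambda(s)=A_\lambda^{1/2}(I+sH_\lambda)A_\lambda^{1/2}$ for $0\le s\le t$. Along this path every $|\xi|_\lambda^2$ changes by a factor in $[1-t,1+t]$. So does every $h_{j,a}$, because $\rho$ is increasing and concave with $\rho(0)=0$.

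For each $j$, pick a term that attains the maximum in $G(A(t))$. Set $\sigma_{j,a}=1$ if the term picked is $h_{j,a}/b_j$, and set all other weights to zero. Since $t\le1/2$, this $\sigma$ is admissible for $A(0)$. Let $G_\sigma$ be $G$ with each maximum replaced by the term picked. Then $G_\sigma\le G$, with equality at $A(t)$.

The derivative of $G_\sigma(A(s))$ at $s=0$ is $\langle\Gamma(\sigma),H\rangle\le-1/2$. We bound how much it changes on $[0,t]$.

- Each $u=|\xi|_\lambda^2$ is affine in $s$, with slope at most $u(0)$ in absolute value, while $\rho'(u)/h_{j,a}$ changes by a factor $1+O(t)$. By (1), the derivative of $b_j\ln h_{j,a}$ changes by $O(tb_j)$.
- The derivative of the log-determinants changes by $O(t\|H\|^2)=O(t)$.
- The trace terms are affine in $s$.

The total change is $O(t(d+1))$, which is at most $1/4$ by the choice of $t$. Hence $G(A(t))=G_\sigma(A(t))\le G(A)-t/4$. $\square$

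**Lemma 5.** *If $\kappa$ is small enough, then with probability at least $1/2$ the output of Algorithm 1 satisfies all of the following.*

- (F1) $\sum_{j\in S}b_j\le12m|\Lambda|$.
- (F2) $D_S(z,a)\le\max\{4D_{S_1}(z,a),\,128L\}$ *for all $z,a$.*
- (F3) $\delta I+\sum_{j\in S_2}W_{j,\lambda}\succeq A_\lambda^{-1}/8$ *for all $\lambda\in\Lambda$.*
- (F4) $\omega_j\le2$ *for $j\in S$, and $h_{j,a}\le2b_j$ for all $j\notin S$ and all $a$.*

**Proof.** (F4) always holds, by admissibility. At termination we have $\frac12I\preceq I+\Gamma_\lambda\preceq\frac32I$.

By (2), $\sum_{j,a}\sigma_{j,a}b_j\le3m|\Lambda|$. So (F1) fails with probability at most $1/4$.

Given $S$, the quantity $D_{S_1}(z,a)$ is a sum of independent variables in $[0,2]$ with mean $D_S(z,a)/2$. So (F2) fails for a given pair with probability at most $e^{-4L}$. It fails for some pair with probability at most $m^2e^{-4L}\le1/8$.

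For (F3), consider the matrices $\mathbf 1[j\in S_2]\,A_\lambda^{1/2}W_{j,\lambda}A_\lambda^{1/2}$. They are independent, and by (2) they have norm at most $\kappa/L$. Add to them $\delta A_\lambda$, split into equal deterministic pieces of norm at most $\kappa/L$. The mean of the total is $\succeq\frac12(I+\Gamma_\lambda)\succeq I/4$. By the matrix Chernoff bound, (F3) fails with probability at most $|\Lambda|\,m\,e^{-L/(32\kappa)}$. This is at most $1/8$ for small $\kappa$. $\square$

Fix an output with these properties. By (F1), $c(S)\le12m|\Lambda|LB/(\kappa\varepsilon)=O(mBL^2/\varepsilon)$.

### A.3 Theorem 1: The Reproduction

Fix an interview $\pi$, a type $z$, and a function $f$ from transcripts to $[0,1]$. By Markov's inequality, step 1 of Algorithm 2 changes the transcript with probability at most $\varepsilon\,\mathrm{cost}_z(\pi)/B$. We work with the modified interview. The features in any of its transcripts satisfy $\sum b_j\le\kappa/L$.

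By Lemma 2 and (F2), with probability at least $1-\varepsilon$,
$$D_S(z,\hat z)\le128L.\tag{3}$$
Condition on a value of $X_{S_1}$ for which (3) holds. Let $P$ be the conditional law of $X$. It is a product law, with point masses on the coordinates in $S_1$. Let $Q$ be the same law with $P_{j,z}$ replaced by $P_{j,\hat z}$ for every $j\notin S$. Each of $\tau$ and $\tau'$ is distributed as a transcript under $Q$. Put $\nu=\mathbf e_z-\mathbf e_{\hat z}\in\mathbb R^m$.

**Step 1: The omitted features barely separate $z$ from $\hat z$.** For $j\in S$, Lemma 1(b) and (F4) give $\nu^\top W_{j,1}\nu\le8\Delta_j(z,\hat z)$. By (F3) at $\lambda=1$ and by (3), it follows that $\nu^\top A_1^{-1}\nu\lesssim L$.

Let $j\notin S$ and $a\in\{z,\hat z\}$. Then $\langle\nu,\xi_{j,a}(x)\rangle=\varphi(P_{j,z}(x),P_{j,\hat z}(x))$, which lies in $[-1,1]$. Cauchy–Schwarz and (1) give
$$\langle\nu,\xi_{j,a}(x)\rangle^2\lesssim L\min\{1,|\xi_{j,a}(x)|_1^2\}\lesssim L\,\rho(|\xi_{j,a}(x)|_1^2).$$
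Since $\Delta(p,q)\le(p+q)\varphi(p,q)^2$, we obtain $\Delta_j(z,\hat z)\lesssim L(h_{j,z}+h_{j,\hat z})$. By (F4), there is an absolute constant $C_1\ge2$ such that
$$\Delta_j(z,\hat z)\le C_1Lb_j\qquad(j\notin S).$$

Take $\kappa\le1/(16C_1)$. Lemma 3 then applies to $P$ and $Q$ with $u_j=C_1Lb_j$, and
$$V(\tau)\le\frac{\varepsilon\,c(\tau)}{16B}\le\frac1{16},\tag{4}$$
where $c(\tau)$ is the cost of the features in $\tau$. The sum $\ell(\tau)$ in that lemma is the $z$-th coordinate of $\Xi(\tau)$. Thus $v_z=\ell(\tau)-\ell(\tau')$, and $v_{\hat z}=0$.

**Step 2: The chosen scale is usually large.** Fix $\lambda'\in\Lambda$. Split each vector $\xi=\xi_{j,\hat z}(x)$ into a short part $\xi\mathbf 1[|\xi|_{\lambda'}\le1]$ and a long part $\xi\mathbf 1[|\xi|_{\lambda'}>1]$. Center the two parts separately. This writes each of $\Xi(\tau)$ and $\Xi(\tau')$ as a sum of two martingales.

If $|v|_{\lambda'}>1$, one of these four martingales ends with norm above $1/4$. Apply Chebyshev's inequality to the short parts. Apply the triangle inequality and Markov's inequality to the long parts. By (1),
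$$\Pr[|v|_{\lambda'}>1]\lesssim\mathbb E_Q\sum_{j\text{ asked},\ j\notin S}\mathbb E_{P_{j,\hat z}}\,\rho(|\xi_{j,\hat z}|_{\lambda'}^2).$$

Either $\lambda=\lambda_{\max}$ or $|v|_{2\lambda}>1$. Hence $1/\lambda\le\delta+\sum_{\lambda'\in\Lambda}(2/\lambda')\,\mathbf 1[|v|_{\lambda'}>1]$. Take expectations, and use the definition of $h_{j,\hat z}$, (F4) and $L\delta\le\varepsilon$:
$$\mathbb E[L/\lambda]\lesssim\varepsilon+L\,\mathbb E_Q\sum_{j\text{ asked},\ j\notin S}h_{j,\hat z}\lesssim\varepsilon+\mathbb E_QV.\tag{5}$$

**Step 3: The unused answers estimate $v_z$.** We claim that
$$\big|\mathbb E[\bar T\mid\tau,\tau']-v_z\big|\lesssim L/\lambda+v_z^2.\tag{6}$$
If no scale was found, this follows from $|v_z|\le1+v_z^2$.

Otherwise, condition on $\tau$ and $\tau'$. Given $X_S$, the probability of this pair of transcripts depends only on the coordinates that they ask for. So the variables $X_j$ with $j\in U$ remain independent, with laws $P_{j,z}$.

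The features of $S_2\setminus U$ satisfy $\sum b_j\le2\kappa/L\le1/16$. By (F3) and (2), $M\succeq A_\lambda^{-1}/16$. Since $|v|_\lambda\le1$, we get $\beta^\top M\beta\le16/\lambda$ and $|\langle\xi,\beta\rangle|\le16|\xi|_\lambda/\lambda$ for every vector $\xi$. Together with $\omega_j\le2$ and $\delta\le1/\lambda$, these bounds give
$$|\gamma_j(x)|\le\frac{32}\lambda,\qquad\sum_{j\in U}\sum_xP_{j,a_j}(x)\gamma_j(x)^2\le\frac{32}\lambda,\qquad\delta|\langle\nu,\beta\rangle|\le\sqrt{2\delta\,\beta^\top M\beta}\le\frac6\lambda.\tag{7}$$

In the sums below, write $p=P_{j,z}(x)$, $q=P_{j,\hat z}(x)$ and $r=P_{j,a_j}(x)$. The sums run over $j\in U$ and over the answers $x$ with $r>0$. From $v=M\beta$ and the definition of $T$,
$$v_z=\langle\nu,M\beta\rangle=\delta\langle\nu,\beta\rangle+\sum_{j,x}\gamma_j(x)\big(\psi_r(p)-\psi_r(q)\big),$$
$$\mathbb ET=\sum_{j,x}\gamma_j(x)\,\psi_r'(q)\,(p-q).$$
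Lemma 1(c), (3) and (7) now give $|\mathbb ET-v_z|\lesssim L/\lambda$. By independence and Lemma 1(a,b),
$$\operatorname{Var}T\le\sum_{j,x}p\,\psi_r'(q)^2\gamma_j(x)^2\le\sum_{j,x}\big(2r+4\Delta(p,q)\big)\gamma_j(x)^2\lesssim L/\lambda.$$

Finally, $(|w|-1)_+\le w^2/4$ for every real $w$. Therefore
$$|T-\bar T|=(|T|-1)_+\le|\mathbb ET-v_z|+\tfrac14(T-\mathbb ET+v_z)^2.$$
Taking expectations proves (6).

**Step 4: The choice cancels the first-order error.** The output of Algorithm 2 satisfies
$$\mathbb Ef(\text{output})=\mathbb E_Qf+\tfrac12\mathbb E\big[\bar T\,(f(\tau)-f(\tau'))\big].$$
By (5), (6) and Lemma 3(a), replacing $\bar T$ by $v_z$ changes the right side by $O(\varepsilon+\mathbb E_PV)$.

Given $X_S$, the two runs are independent and identically distributed, and $\ell$ has mean zero. Hence
$$\tfrac12\mathbb E\big[(\ell(\tau)-\ell(\tau'))(f(\tau)-f(\tau'))\big]=\mathbb E_Q[\ell f].$$
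Lemma 3(b) then yields $|\mathbb Ef(\text{output})-\mathbb E_Pf|\lesssim\varepsilon+\mathbb E_PV$.

Average over $X_{S_1}$ using (4). Add the probabilities that (3) fails and that the interview was cut short. Since $f$ was arbitrary, the total variation error for type $z$ is $\lesssim\varepsilon(1+\mathrm{cost}_z(\pi)/B)$. Running both algorithms with $\varepsilon$ divided by a suitable absolute constant proves Theorem 1. $\square$

### A.4 Theorem 2

Set
$$K=\lceil\log_2(3/\varepsilon)\rceil,\quad\theta=1/K,\quad n=88K^3,\quad k=\lfloor m/(2n)\rfloor,\quad R=\lfloor1/(44\varepsilon)\rfloor,\quad\eta=8\varepsilon K.$$
For suitable $C$ and $\varepsilon_0$, the hypotheses ensure that $k,R\ge1$, $K\ge2$ and $\eta\le1$.

**The population.** We use a table of signs $s_{j,t}$, for $j\in[R]$ and $t\in[n]$, which is chosen below. The types are the triples $(g,t,y)\in[k]\times[n]\times\{\pm1\}$, and $y$ is the label. There are two kinds of features.

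- Feature $0$ equals $(g,J,r,o)$. Here $J$ is uniform on $[R]$, $r=y\,s_{J,t}$, and $o$ is an independent sign with mean $\theta y/2$.
- Feature $(g',j)\in[k]\times[R]$ is blank if $g'\ne g$. If $g'=g$, it is blank with probability $1-\eta$, and otherwise it is a sign $o_j$ with mean $\theta s_{j,t}$.

**The interview.** Ask for feature $0$ and then for feature $(g,J)$. Predict $r\,o_J$ if the second answer is not blank, and predict $o$ otherwise. Put $\alpha=1/2+\theta/4$. The accuracy for every type is $\gamma=\alpha+\eta\theta/4=\alpha+2\varepsilon$.

**Choosing the table.** Let $O$ consist of all the data except $o$ and feature $(g,J)$. Given $O$, the posterior of $t$ is
$$p_t\propto\prod_{j\ne J,\ (g,j)\text{ not blank}}(1+\theta o_js_{j,t}).$$
The posterior mean of the label is $\mu=r\sum_tp_ts_{J,t}$.

The product has more than $K$ factors with probability at most $(eR\eta/K)^K\le2^{-K}$. Otherwise it lies in $[1/4,e]$, so $p_t\le11/n$ for all $t$.

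Draw the table uniformly at random. Its row $J$ is then independent of $p$. When $\max_tp_t\le11/n$, Hoeffding's inequality bounds the probability of $|\mu|>\theta/2$ by $2e^{-n/(88K^2)}=2e^{-K}$. We can therefore fix a table for which
$$\Pr[|\mu|>\theta/2]\le3\cdot2^{-K}\le\varepsilon.$$

**Bounding a form.** Given a form $S$, reveal to the classifier $O$ and $o$, and also feature $(g,J)$ if it belongs to $S$. This includes all of $X_S$. Let $E$ be the event that $(g,J)$ belongs to $S$ and is not blank. Then $\Pr[E]\le\eta|S|/(kR)$, and $E$ is independent of $(y,o)$ given $O$.

Suppose that $|\mu|\le\theta/2$. Outside $E$, it is optimal to predict $o$, and the accuracy is $\alpha$. On $E$, the classifier sees two signs, $o$ and $r\,o_J$. They are independent given $y$, with means $\theta y/2$ and $\theta y$. For independent uniform signs $w$ and $w'$, the optimal accuracy is
$$\tfrac12+\tfrac12\,\mathbb E\big|\mu+\tfrac\theta2w+\theta w'+\tfrac{\mu\theta^2}2ww'\big|\le\tfrac12+\tfrac{\sqrt7}4\theta\le\alpha+\tfrac\theta2,$$
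where the first inequality is Cauchy–Schwarz.

When $|\mu|>\theta/2$, the accuracy is at most $1\le\alpha+1/2$. The average accuracy is thus at most
$$\alpha+\frac\varepsilon2+\frac{4\varepsilon|S|}{kR}.$$
Reaching $\gamma-\varepsilon=\alpha+\varepsilon$ requires $|S|\ge kR/8=\Omega\big(m/(\varepsilon K^3)\big)$. The accuracy bound is affine in $|S|$, so the conclusion also holds for the expected size of a random form. $\square$

### A.5 Theorem 3

Let $q_j=\max_z\Pr_z[\pi\text{ asks for }j]$ and $w_j=\min\{1,q_jL/\varepsilon^2\}$. Let $S_0=\{j:w_j=1\}$. Form $S_1$ by including each $j\notin S_0$ independently with probability $w_j$. Put $\bar D(z,a)=\sum_{j\notin S_0}w_j\Delta_j(z,a)$.

By Markov's inequality and the scalar Chernoff bound, with probability at least $1/2-m^2e^{-4L}>0$ we have both
$$c(S_0\cup S_1)\le2\,\mathrm{ex}(\pi)L/\varepsilon^2\qquad\text{and}\qquad\bar D(z,a)\le\max\{2D_{S_1}(z,a),64L\}\ \text{ for all }z,a.$$
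Fix such an $S_1$, and use the form $S_0\cup S_1$.

Compute the maximum likelihood estimate $\hat z$ from $X_{S_1}$. Run $\pi$, answering $j\in S_0$ with $X_j$ and every other $j$ with a fresh draw from $P_{j,\hat z}$. By Lemma 2, $\bar D(z,\hat z)\le64L$ with probability at least $1-\varepsilon$.

Condition on such a value of $\hat z$. This does not change the law of $X_{S_0}$. Apply Lemma 3(c), taking $P$ to be the unconditional law of $X$ for type $z$ and $Q$ to be the law of the simulated answers. With $u_j=\Delta(P_j,Q_j)$,
$$\mathbb E_PV\le\sum_{j\notin S_0}q_j\Delta_j(z,\hat z)=\frac{\varepsilon^2}{L}\bar D(z,\hat z)\le64\varepsilon^2.$$
The total variation error is therefore $O(\varepsilon)$ for every type. Rescaling $\varepsilon$ by an absolute constant completes the proof. $\square$
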